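# Continuous dispersion in conjugate regression models for proportional data: lower bounds and an extremal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous binomial (cobin) regression is consistent under distributional misspecification and has a Gaussian data augmentation, but its precision $\lambda$ must be an integer. We determine the cost of removing this restriction among natural exponential families on a bounded interval whose natural parameter is $\lambda$ times the linear predictor $\eta$. The mean function must then vary with $\lambda$, and this *link defect* produces asymptotic bias.

With the cobit link and an augmentation by a series of independent gamma variables, the smallest defect on $|\eta|\le1$ is $\lambda^{-1+o(1)}$ for $\lambda$ bounded away from the integers. With a different link, we construct a model with defect at most $2e^{-2\lambda}$ for all $\eta$. It has atoms at the endpoints and needs one Pólya-Gamma variable per observation. A version with a positive density on the closed interval has exponentially small defect for bounded predictors.

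Exponential decay is optimal: for any link with positive slope at zero, the defect exceeds $e^{-C\lambda}$ outside a set of $\lambda$ of finite measure. As $|\eta|\to\infty$, our first model has error of order $e^{-2\lambda|\eta|}$, and the constant 2 is also optimal. Among symmetric families indexed by all $\lambda>0$, only this model, its rescalings and its Bernoulli limit attain it.

*Keywords: Data augmentation; Entire function; Exponential dispersion model; Generalized linear model; Misspecification.*

## 1 Introduction

Responses such as vegetation cover, tissue fractions and ecological indices lie in the unit interval, and they are usually analyzed by beta regression (Ferrari and Cribari-Neto, 2004). Lee, Dahl, Ovaskainen and Dunson (2025) proposed cobin regression as an alternative with two advantages. Its maximum likelihood estimator is consistent whenever the conditional mean is correct. Its likelihood also becomes Gaussian in the coefficients after augmentation with Kolmogorov-Gamma variables.

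These advantages have a cost. The precision $\lambda$ must be an integer, and the density vanishes at 0 and 1 unless $\lambda=1$. Lee et al. therefore introduce a second model, micobin, by mixing over $\lambda$. Micobin has continuous dispersion and admits boundary values, but it is not a natural exponential family and loses the consistency guarantee.

Other proposals make different compromises. Lederman and Schein (2026) obtain continuous concentration, boundary values and Pólya-Gamma updates in a model for the median. Kosmidis and Zeileis (2025) extend the support of beta regression. Neither model is a natural exponential family. The double exponential families of Efron (1986) have continuous dispersion and approximately correct means, but come with no Gaussian augmentation.

The closest negative result is the argument of Jørgensen (1986), which Lee et al. use to prove that $\lambda$ is an integer: a zero of a moment generating function restricts its convolution powers. That argument concerns exact equality. It leaves open how nearly one model can have all the desired properties.

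We answer this question for natural exponential families with natural parameter $\lambda\eta$. The error is measured by the link defect, the distance between the mean function at precision $\lambda$ and a fixed inverse link.

1. With an algebraic link, there is a model with defect at most $2e^{-2\lambda}$, endpoint atoms and an exact Pólya-Gamma augmentation. A version without atoms has exponentially small defect for bounded predictors (Theorems 1 and 2).
2. The change of link is necessary. With the cobit link and a gamma-series augmentation, the best defect away from the integers is $\lambda^{-1+o(1)}$ (Theorem 3).
3. For any link with positive slope at zero, with or without an augmentation, the defect exceeds $e^{-C\lambda}$ outside a set of $\lambda$ of finite measure (Theorem 4).
4. Our first model has the optimal exponent as $|\eta|\to\infty$. Up to rescaling and a Bernoulli limit, it is the only symmetric family indexed by all $\lambda>0$ that attains it (Theorem 5).

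The base distribution of our model is classical. It is the continuous limit (van der Maas, 1954) of the Chebyshev antenna weights of Dolph (1946). It is also the law of a telegraph process (Kac, 1974) given an even number of reversals. The connection between purely imaginary zeros and Gaussian scale mixtures is known as well (Lukacs, 1968; Biane et al., 2001; de Meyer et al., 2002). To our knowledge, the use of this law as a dispersion family, its characterization and the lower bounds are new.

Section 2 introduces the models, Section 3 gives the augmentation, and Section 4 states the lower bounds. All proofs are in the Appendices.

## 2 Canonical families and Dolph-Chebyshev regression

### 2.1 Canonical families and the link defect

We rescale a response $Y\in[0,1]$ to $Z=2Y-1\in[-1,1]$.

**Definition 1 (canonical family).** Let $I\subset(0,\infty)$. For each $\lambda\in I$, let $H_\lambda$ be a probability measure on $[-1,1]$ that is not a point mass. The associated canonical family is
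$$
P_{\lambda,\eta}(dz)=\frac{e^{\lambda\eta z}}{M_\lambda(\eta)}H_\lambda(dz),\qquad M_\lambda(\eta)=\int e^{\lambda\eta z}H_\lambda(dz),\qquad \eta\in\mathbb R. \tag{1}
$$
Its mean is $m_\lambda=M_\lambda'/(\lambda M_\lambda)$ and its variance is $m_\lambda'/\lambda$. The family is *symmetric* if each $H_\lambda$ is invariant under $z\mapsto-z$. Its *link defect* relative to an inverse link $m:\mathbb R\to[-1,1]$ is
$$
\Delta(\lambda)=\sup_{|\eta|\le1}|m_\lambda(\eta)-m(\eta)|.
$$

The two advantages of cobin regression lead to this form. Under the regularity conditions of Gourieroux et al. (1984), consistency under every distribution with the correct mean requires a model proportional to $e^{z\theta(\eta)}H(dz)$. In the Kolmogorov-Gamma and Pólya-Gamma identities, $z$ and $\eta$ interact only through a factor $e^{a(z)\eta}$. Comparing two values of $z$ shows that $\theta$ is then affine. Its intercept can be absorbed into $H$, and its slope is $\lambda$.

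The defect is an asymptotic bias. Fit an intercept-only model with fixed $\lambda$ to i.i.d. data with mean $m_\lambda(\eta)$. The estimator converges to $\eta$, so for continuous $m$ the reported mean converges to $m(\eta)$. Reporting means through $m_\lambda$ instead would make the regression model for the mean depend on the dispersion.

For cobin, $I=\mathbb N$ and $H_\lambda$ is the law of an average of $\lambda$ independent uniform variables. Then $M_\lambda(\eta)=(\sinh\eta/\eta)^\lambda$, and the defect is zero for the inverse cobit link
$$
m_{\rm cobit}(\eta)=\coth\eta-1/\eta .
$$
The linear predictor of Lee et al. is $2\eta$ in this notation.

### 2.2 Dolph-Chebyshev distributions

For $A\ge0$ and $|z|\le 1$, let
$$
h_A(z)=\sum_{j\ge1}\frac{A^{2j}(1-z^2)^{j-1}}{4^j\,j!\,(j-1)!}=\frac{A\,I_1\big(A\sqrt{1-z^2}\big)}{2\sqrt{1-z^2}},
$$
where $I_1$ is the modified Bessel function. At the endpoints, $h_A(\pm1)=A^2/4$.

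**Definition 2 (DC and cDC).** Let
$$
D_A=\frac{\tfrac12(\delta_{-1}+\delta_1)+h_A(z)\,dz}{\cosh A},\qquad D_A^\circ=\frac{h_A(z)\,dz}{\cosh A-1}\quad(A>0).
$$
The *Dolph-Chebyshev* (DC) family is (1) with $I=(0,\infty)$ and $H_\lambda=D_\lambda$. The *continuous Dolph-Chebyshev* (cDC) family has $H_\lambda=D^\circ_\lambda$.

**Theorem 1.** *Both $D_A$ and $D_A^\circ$ are probability measures. Put $\rho=\sqrt{1+\eta^2}$ and $m(\eta)=\eta/\rho$. The following hold for all $\lambda>0$ and $\eta\in\mathbb R$.*

*(a) For the DC family,*
$$
M_\lambda(\eta)=\frac{\cosh\lambda\rho}{\cosh\lambda},\qquad |m_\lambda(\eta)-m(\eta)|\le 2e^{-2\lambda\rho}.
$$

*(b) For the cDC family,*
$$
M_\lambda(\eta)=\frac{\cosh\lambda\rho-\cosh\lambda\eta}{\cosh\lambda-1},\qquad |m_\lambda(\eta)-m(\eta)|\le\min\Big\{\frac1{e^{\lambda/(2\rho)}-1},\ \frac2{\lambda^2}\Big\}.
$$
*Every cDC density is continuous, log-concave and strictly positive on $[-1,1]$.*

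DC gives positive probability to the boundary values. Like micobin, cDC gives them positive density.

At $\eta=0$ the DC model has $\operatorname{var}(Y)=\tanh(\lambda)/(4\lambda)$, which covers all of $(0,1/4)$. A standard deviation of $0.125$ corresponds to $\lambda\approx16$, where the defect is below $3\times10^{-14}$.

### 2.3 Dolph-Chebyshev regression

Set $\eta_i=x_i^{\mathsf T}\beta$. For either family and fixed $\lambda$, the log-likelihood is concave in $\beta$. Its gradient is
$$
\lambda\sum_{i=1}^n x_i\{z_i-m_\lambda(x_i^{\mathsf T}\beta)\}, \tag{2}
$$
which is bounded in each response. Let $\hat\beta_\lambda$ be the maximizer.

**Proposition 1.** *Let $(x_i,z_i)$ be i.i.d., with $x_i$ bounded and $E(x_ix_i^{\mathsf T})$ nonsingular. Suppose that $E(z_i\mid x_i)=m(x_i^{\mathsf T}\beta_0)$, with $m$ as in Theorem 1. There is a constant $C$, depending only on $\beta_0$ and the law of $x_i$, such that for every $\Lambda\ge C$ the DC estimator satisfies*
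$$
\limsup_{n\to\infty}\ \sup_{\lambda\ge\Lambda}\|\hat\beta_\lambda-\beta_0\|\le Ce^{-2\Lambda}\quad\text{almost surely}.
$$
*For cDC the same holds with $Ce^{-\Lambda/C}$ on the right.*

Because the bound is uniform in $\lambda$, it covers any data-dependent precision that is at least $\Lambda$. Nothing is assumed about the response distribution beyond its mean.

## 3 Inference with Pólya-Gamma augmentation

### 3.1 Gamma series and the integral identity

**Definition 3.** We say that $H_\lambda$ has a *gamma-series augmentation* if
$$
1/M_\lambda(\eta)=E\big(e^{-\kappa\eta^2/2}\big),\qquad\eta\in\mathbb R, \tag{3}
$$
where $\kappa$ is a finite sum or a convergent series of independent gamma variables with arbitrary shapes and scales.

This includes the Kolmogorov-Gamma augmentation and the Pólya-Gamma augmentation of Polson et al. (2013).

**Theorem 2.** *For every $\lambda>0$, the DC and cDC families satisfy (3) with, respectively,*
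$$
\kappa=\sum_{k\ge1}\frac{2\lambda^2\epsilon_k}{\pi^2(k-\frac12)^2+\lambda^2}\qquad\text{and}\qquad \kappa=\sum_{k\ge1}\frac{2\lambda^2\epsilon_k}{\{\pi k+\lambda^2/(4\pi k)\}^2},
$$
*where the $\epsilon_k$ are independent standard exponential variables. In the first case, $\kappa/(4\lambda^2)\sim\mathrm{PG}(1,2\lambda)$.*

### 3.2 Blocked Gibbs sampler

Both models can be fitted with existing Pólya-Gamma generators. Let $X$ be the design matrix, and take the prior $\beta\sim N(0,\Sigma)$.

**Algorithm 1.** One cycle given $\lambda$, with $\eta_i=x_i^{\mathsf T}\beta$ and $\rho_i=\sqrt{1+\eta_i^2}$.

1. For DC, set $J_i=S_i=0$. For cDC, draw $J_i\ge0$ with $\Pr(J_i=j)\propto(\cosh\lambda\eta_i/\cosh\lambda\rho_i)^j$. Let $S_i$ be a sum of $J_i$ independent signs, each positive with probability $1/(1+e^{-2\lambda\eta_i})$.
2. Draw $\omega_i\sim\mathrm{PG}(1+J_i,\,2\lambda\rho_i)$ independently.
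3. Draw $\beta\sim N\{\lambda VX^{\mathsf T}(z+S),\,V\}$, where $V^{-1}=\Sigma^{-1}+4\lambda^2X^{\mathsf T}\operatorname{diag}(\omega)X$.

The derivation is in Section S.1.3. An unknown $\lambda$ can be updated before step 1 by a one-dimensional move that uses the closed-form likelihood.

DC needs one unit-shape draw per observation at every precision, whereas the exact sampler of Lee et al. adds $\lambda$ such draws. For cDC, the counts $J_i$ can be large when $\lambda/\rho_i$ is small.

## 4 Lower bounds on the link defect

### 4.1 The cobit link

One might hope for similar accuracy by interpolating between cobin distributions. The next theorem rules this out for gamma-series augmentations. It applies to every link that is exact at even one precision, including the logit link.

**Theorem 3.** *Suppose that $m$ is the mean function of some canonical family at some precision. There is $\tau>0$ such that, for every $\gamma>0$ and some $c=c(m,\gamma)>0$,*
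$$
\Delta(\lambda)\ \ge\ c\,\Big\{\frac{\operatorname{dist}(\lambda,\tau\mathbb Z)}{\lambda}\Big\}^{1+\gamma}
$$
*for every $\lambda>0$ and every $H_\lambda$ with a gamma-series augmentation.*

*For $m=m_{\rm cobit}$ one can take $\tau=1$, and some family with gamma-series augmentations has $\Delta(\lambda)\le\operatorname{dist}(\lambda,\mathbb Z)/(3\lambda)$ for all $\lambda>0$.*

Thus, for these augmentations, exactness at one precision forces polynomial error at most others. The link of Theorem 1 is exact at no precision and exponentially accurate at all of them.

### 4.2 Arbitrary links

The next bound assumes neither an augmentation, nor symmetry, nor any regularity in $\lambda$.

**Theorem 4.** *Let $m$ be differentiable at $0$ with $m'(0)>0$. There are constants $C$, depending only on $m'(0)$, and $\Lambda_0$, depending only on $m$, with the following property. For every canonical family, every $\Lambda\ge\Lambda_0$ and every $\varepsilon>0$, there is $\tau\ge1/C$ such that*
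$$
\operatorname{dist}(\lambda,\tau\mathbb Z)\le e^{C\Lambda}\sqrt\varepsilon\qquad\text{whenever }\lambda\in I\cap[\Lambda,2\Lambda]\text{ and }\Delta(\lambda)\le\varepsilon .
$$
*In particular, the set $\{\lambda\in I:\Delta(\lambda)\le e^{-(2C+2)\lambda}\}$ has finite outer Lebesgue measure.*

A sufficiently accurate model therefore has an almost discrete set of precisions. By Theorems 1 and 4, the best defect for a continuous precision is $e^{-\Theta(\lambda)}$, apart from a set of $\lambda$ of finite measure.

**Remark 1.** The conclusion restricts the variance as well as the label $\lambda$. Suppose that $m$ is twice continuously differentiable, $\lambda\ge1$ and $\Delta(\lambda)\le\varepsilon\le1$. Since $|m_\lambda''|\le2\lambda^2$, a Taylor expansion with step $\sqrt\varepsilon/\lambda$ gives $\operatorname{var}(H_\lambda)=m'(0)/\lambda+O(\sqrt\varepsilon)$.

### 4.3 The optimal tail exponent and its extremal family

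Near the ends of the range of the mean, the optimal exponent and its extremizer can be found exactly.

**Theorem 5.** *Let $m:\mathbb R\to[-1,1]$ be any function. The implied constants below may depend on $\lambda$.*

*(a) In any canonical family, at most countably many $\lambda$ satisfy $m_\lambda(\eta)-m(\eta)=O(e^{-c\lambda|\eta|})$ as $|\eta|\to\infty$ for some $c>2$.*

*(b) Suppose that a symmetric canonical family with $I=(0,\infty)$ satisfies*
$$
m_\lambda(\eta)-m(\eta)=O(e^{-2\lambda|\eta|})\quad\text{as }|\eta|\to\infty,\quad\text{for every }\lambda>0. \tag{4}
$$
*Then there is $a\ge0$ such that $H_\lambda=D_{a\lambda}$ for all $\lambda$. Conversely, each of these families satisfies (4) with $m(\eta)=\eta/\sqrt{a^2+\eta^2}$ for $\eta\ne0$.*

For $a>0$ this is the DC family with $\eta$ and $\lambda$ rescaled. For $a=0$ it is the Bernoulli family. The hypotheses mention neither boundary values nor computation. The endpoint atoms and the Pólya-Gamma augmentation both follow from optimal accuracy of the link.

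## 5 Discussion

Continuous dispersion, boundary values and an exact Gaussian augmentation can be combined with consistency up to an exponentially small bias. Among canonical families this order cannot be improved. With gamma-series augmentations, it cannot be reached using the cobit link.

One feature of micobin is out of reach. By Jensen's inequality, (3) gives $M_\lambda(\eta)\le\exp(\lambda^2\sigma^2\eta^2/2)$, where $\sigma^2=\operatorname{var}(H_\lambda)$; compare Newman (1975). Any such model has sub-Gaussian tails at $\eta=0$, whereas the boundary density of micobin is polynomial in its variance. DC regression shares the bounded score of cobin, but does not down-weight outliers as micobin does.

We have not found the best constant in Theorem 4 or removed the $o(1)$ from the cobit exponent. The mixing time of Algorithm 1 and the performance of the models on data also remain to be studied.

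# Appendices

Section S.1 proves the properties of the new models, and Section S.2 proves the lower bounds. The classical theorems of complex analysis are used in their standard forms; see, for example, Levin (1996).

## S.1 Proofs for the Dolph-Chebyshev models

### S.1.1 Proof of Theorem 1

Let $Z_0$ be a fair sign. For $j\ge1$, let $Z_j$ have density proportional to $(1-z^2)^{j-1}$. Since
$$
\int_{-1}^1(1-z^2)^{j-1}dz=\frac{4^jj!(j-1)!}{(2j)!},
$$
the measure $\cosh(A)D_A$ is the sum over $j\ge0$ of $A^{2j}/(2j)!$ times the law of $Z_j$.

In terms of rising factorials, $EZ_j^{2k}=(\frac12)_k/(j+\frac12)_k$ and $(2j)!=4^jj!(\frac12)_j$. Hence
$$
\cosh(A)\int e^{\theta z}D_A(dz)=\sum_{j,k\ge0}\binom{j+k}{j}\frac{A^{2j}\theta^{2k}}{(2j+2k)!}=\cosh\sqrt{A^2+\theta^2}. \tag{S.1}
$$
The atoms contribute $\cosh\theta$. This proves the normalizations and both formulas for $M_\lambda$.

For DC we obtain $m_\lambda=m\tanh(\lambda\rho)$. Part (a) follows from $1-\tanh x\le2e^{-2x}$.

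For cDC, use the factorization
$$
\cosh\lambda\rho-\cosh\lambda\eta=2\sinh\frac{\lambda(\rho+\eta)}2\,\sinh\frac{\lambda(\rho-\eta)}2. \tag{S.2}
$$
Let $b(x)=x/(e^x-1)$, which is positive and decreasing. Logarithmic differentiation of (S.2) gives
$$
m_\lambda-m=\frac{b(\lambda(\rho+\eta))-b(\lambda(\rho-\eta))}{\lambda\rho}.
$$
Thus $|m_\lambda-m|\le b(x)/(\lambda\rho)$, where $x=\lambda(\rho-|\eta|)$ satisfies $\lambda/(2\rho)\le x\le\lambda\rho$. This gives the first bound. The second follows from $1/(\lambda\rho)\le2x/\lambda^2$ and $x^2\le e^x-1$.

Finally, the product formula for $I_1$ gives
$$
h_A(z)=\frac{A^2}{4}\prod_{k\ge1}\Big\{1+\frac{A^2(1-z^2)}{j_k^2}\Big\},
$$
where $j_k$ are the positive zeros of the Bessel function $J_1$. Each factor is positive and concave on $[-1,1]$, and exponential tilting preserves log-concavity. ∎

### S.1.2 Proof of Proposition 1

Let $\|x_i\|\le K$. On the ball $\|\beta-\beta_0\|\le1$ we have $|x_i^{\mathsf T}\beta|\le T:=K(\|\beta_0\|+1)$, and $m'\ge(1+T^2)^{-3/2}$ on $[-T,T]$. Let $\varepsilon$ be the supremum of $|m_\lambda-m|$ over $\lambda\ge\Lambda$ and $|\eta|\le T$.

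By the strong law, for all large $n$ and $\|\beta-\beta_0\|=\delta\le1$,
$$
(\beta-\beta_0)^{\mathsf T}\frac1n\sum_ix_i\{z_i-m_\lambda(x_i^{\mathsf T}\beta)\}\le\delta\{K\varepsilon+o(1)\}-c\delta^2 .
$$
Here $c>0$ depends only on $T$ and $E(x_ix_i^{\mathsf T})$. The $o(1)$ term does not depend on $\lambda$ or $\beta$.

Take $\delta=2K\varepsilon/c$, which is at most 1 for large $\Lambda$. The right side is then eventually negative. By (2) and strict concavity, $\hat\beta_\lambda$ exists and lies within $\delta$ of $\beta_0$. Theorem 1 supplies the bounds on $\varepsilon$. ∎

### S.1.3 Proof of Theorem 2 and derivation of Algorithm 1

The product formula for $\cosh$ gives
$$
\frac{\cosh\lambda\rho}{\cosh\lambda}=\prod_{k\ge1}\Big\{1+\frac{\lambda^2\eta^2}{\pi^2(k-\frac12)^2+\lambda^2}\Big\}.
$$
For cDC, let $u$ and $v$ be the arguments of $\sinh$ in (S.2). Then $uv=\lambda^2/4$ and $u^2+v^2=\lambda^2\eta^2+\lambda^2/2$, so
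$$
\Big(1+\frac{u^2}{\pi^2k^2}\Big)\Big(1+\frac{v^2}{\pi^2k^2}\Big)=\frac{\lambda^2\eta^2+t_k^2}{\pi^2k^2},\qquad t_k=\pi k+\frac{\lambda^2}{4\pi k}.
$$
The product formula for $\sinh$ now gives $M_\lambda(\eta)=\prod_k(1+\lambda^2\eta^2/t_k^2)$. In both cases (3) follows from $Ee^{-s\epsilon_k}=1/(1+s)$. The first series, divided by $4\lambda^2$, is the defining series of $\mathrm{PG}(1,2\lambda)$.

For the algorithm, let $p_b$ be the $\mathrm{PG}(b,0)$ density. By Polson et al. (2013), $\int e^{-2r^2\omega}p_b(\omega)d\omega=\cosh^{-b}r$, and the normalized integrand is the $\mathrm{PG}(b,2r)$ density. Expanding a geometric series gives
$$
\frac{e^{\lambda\eta z}}{\cosh\lambda\rho-\cosh\lambda\eta}=\sum_{j\ge0}\ \sum_{s\in\{\pm1\}^j}2^{-j}\int e^{\lambda\eta(z+s_1+\dots+s_j)-2\lambda^2(1+\eta^2)\omega}\,p_{1+j}(\omega)\,d\omega .
$$
The term $j=0$ alone is proportional to the DC likelihood. Steps 1 and 2 draw the latent variables given $\beta$, and step 3 is the Gaussian conditional law of $\beta$. ∎

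## S.2 Proofs of the lower bounds

### S.2.1 Preliminaries

For $\lambda,\nu\in I$, define the entire function
$$
W(\eta)=M_\lambda M_\nu\,(m_\lambda-m_\nu)=\iint(z-z')\,e^{\eta(\lambda z+\nu z')}H_\lambda(dz)H_\nu(dz'). \tag{S.3}
$$
It has the form $\int e^{\eta s}w(ds)$, where $w$ is a compactly supported signed measure of total variation at most 2.

**Lemma S.1.** *For every real $x$, the function $M_\nu$ has a complex zero within distance $4/m_\nu'(x)$ of $x$.*

*Proof.* Suppose that there is no zero in the open disc of radius $s$ about $x$. Then $F(u)=\log\{M_\nu(x+u)/M_\nu(x)\}$ is holomorphic for $|u|<s$, with $F(0)=0$ and $\operatorname{Re}F\le\nu s$. Carathéodory's coefficient inequality gives $|F''(0)|/2\le2\nu s/s^2$. Since $F''(0)=\nu m_\nu'(x)$, we get $s\le4/m_\nu'(x)$. ∎

**Lemma S.2.** *Let $w$ be a finite signed measure with compact support. If $\int e^{\eta s}w(ds)=O(e^{h\eta})$ as $\eta\to+\infty$, then $w$ is supported in $(-\infty,h]$.*

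*Proof.* The transform multiplied by $e^{-h\eta}$ has exponential type, and it is bounded on the imaginary axis and the positive real axis. The Phragmén-Lindelöf principle in each quadrant bounds it on the right half-plane. The Paley-Wiener-Schwartz theorem then gives the claim. ∎

### S.2.2 Proof of Theorem 3

**Step 1: the gamma shapes are integers.** Under Definition 3, $M_\lambda(\eta)=\prod_k(1+w_k\eta^2)^{b_k}$ with $w_k,b_k>0$. After merging factors, we may take the $w_k$ to be distinct.

The function $M_\lambda$ is even and entire, so $M_\lambda(\eta)=N(\eta^2)$ with $N$ entire. For $s>0$, and hence for all $s\notin(-\infty,0]$,
$$
\frac{N'(s)}{N(s)}=\sum_k\frac{b_k}{s+1/w_k}.
$$
Put $s=-1/w_k+iy$, multiply by $iy$, and let $y\downarrow0$. By dominated convergence, $b_k$ is the order of the zero of $N$ at $-1/w_k$.

Allowing repetitions, we can therefore write $M_\lambda(\eta)=\prod_k(1+w_k\eta^2)$ with $\sum_k w_k<\infty$. Set $v_k=w_k/(1+w_k)$. Then
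$$
\frac{m_\lambda(\eta)}\eta=F_\lambda(1-\eta^2),\qquad F_\lambda(\zeta)=\int\frac{\sigma_\lambda(dv)}{1-\zeta v},\qquad\sigma_\lambda=\frac2\lambda\sum_kv_k\delta_{v_k}. \tag{S.4}
$$
The measure $\sigma_\lambda$ lies on $[0,1]$ and has mass $m_\lambda(1)\le1$.

**Step 2: the link has a discrete representation.** If $\Delta$ is bounded away from zero over all $\lambda$ and all admissible $H_\lambda$, the theorem is immediate, because $\operatorname{dist}(\lambda,\tau\mathbb Z)\le\lambda$.

Otherwise, weak compactness gives a measure $\sigma$ on $[0,1]$, of mass at most 1, such that
$$
\frac{m(\eta)}{\eta}=F(1-\eta^2)\quad(0<|\eta|\le1),\qquad F(\zeta)=\int\frac{\sigma(dv)}{1-\zeta v}.
$$
By hypothesis $m$ is meromorphic on $\mathbb C$. It is odd by the last display, so $F$ is meromorphic too.

By Stieltjes inversion, the restriction of $\sigma$ to $(0,1]$ consists of atoms $u_1>u_2>\cdots$ that can accumulate only at 0. There is at least one, since $m$ is bounded and nonconstant and hence not linear. Write $\sigma(\{u_k\})=2a_ku_k$ and set $\tau=1/a_1$. For the cobit link, $u_k=1/(1+\pi^2k^2)$ and $a_k=1$, so $\tau=1$.

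**Step 3: the moments are close.** We may assume that $\Delta(\lambda)\le1$. Fix $\alpha\in(0,\frac12)$ and any $\varepsilon\in(0,1]$ with $\varepsilon\ge\Delta(\lambda)$.

The Taylor coefficients of $F_\lambda-F$ are $d_j=\int v^j\,d(\sigma_\lambda-\sigma)$, and $|d_j|\le1$. Thus $|F_\lambda-F|\le2$ for $|\zeta|\le\frac12$. By (S.4), $|F_\lambda-F|\le2\varepsilon$ on $[0,\frac12]$.

In the disc $|\zeta|<\frac12$ slit along this segment, the harmonic measure of the slit tends to 1 as $\zeta\to0$. The two-constants theorem therefore gives $r=r(\alpha)\in(0,\frac12)$ such that $|F_\lambda-F|\le2\varepsilon^{1-\alpha}$ for $|\zeta|\le r$. By Cauchy's estimate, $|d_j|\le2r^{-j}\varepsilon^{1-\alpha}$.

Equip polynomials with the submultiplicative norm $\|\sum_j c_jv^j\|=\sum_j|c_j|r^{-j}$. If $Q(0)=Q'(0)=0$, integrating $Q(v)/v$ against $\sigma_\lambda-\sigma$ gives
$$
\Big|\sum_kQ(v_k)-\lambda\sum_ka_kQ(u_k)\Big|\le\lambda\,\varepsilon^{1-\alpha}\|Q\|. \tag{S.5}
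$$

**Step 4: counting zeros.** Put $B=1/(ru_1)>1$ and $q=B^{-4/\alpha}$. Let $L$ be the number of atoms $u_k$ larger than $qu_1$. For an integer $\ell\ge1$, define
$$
\varphi(v)=\Big(\frac v{u_1}\Big)^{\ell}\ \prod_{k=2}^L\frac{v-u_k}{u_1-u_k}.
$$
Constants below depend only on $m$ and $\alpha$. We have $\varphi(u_1)=1$, $\|\varphi\|\le CB^\ell$, and $|\varphi(u_k)|\le Cu_kq^\ell$ for $k\ge2$.

Set $Q_1=3\varphi^2-2\varphi^3$ and $Q_2=\varphi^2(1-\varphi)^2$. The cubic is the polynomial that McWeeny (1960) used to round approximate projections. Since $\sum_k a_ku_k\le\frac12$,
$$
\sum_ka_kQ_1(u_k)=a_1+O(q^\ell),\qquad\sum_ka_kQ_2(u_k)=O(q^\ell).
$$

For all real $x$,
$$
\big|3x^2-2x^3-1_{\{x>1/2\}}\big|\le8x^2(1-x)^2 .
$$
For $x\le\frac12$ this reduces to $3-2x\le8(1-x)^2$. The other case follows on replacing $x$ by $1-x$.

Sum this inequality over $x=\varphi(v_k)$, and apply (S.5) to $Q_1$ and $Q_2$. The integer $n=\#\{k:\varphi(v_k)>\frac12\}$ then satisfies
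$$
|n-\lambda a_1|\le C\lambda\big(B^{4\ell}\varepsilon^{1-\alpha}+q^\ell\big).
$$
Take the least $\ell\ge1$ with $q^\ell\le\varepsilon$. Then $B^{4\ell}=q^{-\alpha\ell}\le(q\varepsilon)^{-\alpha}$, so
$$
\operatorname{dist}(\lambda,\tau\mathbb Z)\le C\lambda\,\varepsilon^{1-2\alpha}.
$$
Choose $\alpha$ with $1/(1-2\alpha)=1+\gamma$ and let $\varepsilon\downarrow\Delta(\lambda)$. This proves the lower bound.

**Step 5: the upper bound for the cobit link.** Write $\lambda=k+t$, with $k$ an integer and $0\le t<1$. Let $H_\lambda$ be the law of $(U_1+\dots+U_k+tU_{k+1})/\lambda$, where the $U_i$ are independent and uniform on $[-1,1]$. Then
$$
M_\lambda(\eta)=\Big(\frac{\sinh\eta}{\eta}\Big)^k\,\frac{\sinh t\eta}{t\eta},
$$
which has a gamma-series augmentation by the product formula for $\sinh$. Since $0\le m_{\rm cobit}'\le\frac13$, for $|\eta|\le1$ we have
$$
|m_\lambda(\eta)-m_{\rm cobit}(\eta)|=\frac t\lambda\,|m_{\rm cobit}(t\eta)-m_{\rm cobit}(\eta)|\le\frac{t(1-t)}{3\lambda}.\qquad∎
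$$

### S.2.3 Proof of Theorem 4

Let $a=m'(0)$ and $R=1+8/a$. Choose $\delta\in(0,1]$ with $m(\delta)-m(0)\ge3a\delta/4$. We take $C\ge1$ and $\Lambda_0\ge1$.

If $\varepsilon>a\delta/8$, then $e^{\Lambda}\sqrt\varepsilon\ge1$ once $\Lambda_0$ is large enough, and $\tau=1$ works. So assume that $\varepsilon\le a\delta/8$. Fix $\nu\in I\cap[\Lambda,2\Lambda]$ with $\Delta(\nu)\le\varepsilon$; if there is none, there is nothing to prove.

By the mean value theorem, $m_\nu'\ge a/2$ somewhere in $(0,1)$. By Lemma S.1, $M_\nu$ has a zero in $|\eta|<R$.

**Step 1: a circle on which $M_\nu$ is not too small.** This is a standard minimum modulus argument. We have $M_\nu(0)=1$ and $|M_\nu(\eta)|\le e^{\nu|\eta|}$. Let $\eta_1,\dots,\eta_N$ be the zeros in $|\eta|<4R$, counted with multiplicity. Jensen's formula at radius $4eR$ gives $N\le11R\nu$. Write
$$
M_\nu(\eta)=G(\eta)\prod_{j=1}^N\frac{4R(\eta-\eta_j)}{16R^2-\bar\eta_j\eta}.
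$$
In $|\eta|<4R$ the function $G$ has no zeros, $|G|\le e^{4R\nu}$, and $|G(0)|\ge1$. Harnack's inequality for $4R\nu-\log|G|$ gives $\log|G|\ge-8R\nu$ on $|\eta|\le2R$.

On the circle $|\eta|=r\in(R,2R)$, the $j$th factor has modulus at least $|r-|\eta_j||/(6R)$. For any real $t$, the average of $\log(6R/|r-t|)$ over $r\in(R,2R)$ is at most $1+\log12<3.5$. Hence some $r\in(R,2R)$ satisfies
$$
|M_\nu(\eta)|\ge e^{-50R\nu}\qquad\text{for }|\eta|=r. \tag{S.6}
$$
Let $n$ be the number of zeros inside this circle, so that $1\le n\le11R\nu$. Set $\tau=\nu/n\ge1/(11R)$.

**Step 2: $W$ is small on the circle.** Take any $\lambda\in I\cap[\Lambda,2\Lambda]$ with $\Delta(\lambda)\le\varepsilon$. By (S.3), $|W(\eta)|\le2e^{4\Lambda|\eta|}$ on $\mathbb C$, and $|W|\le2\varepsilon e^{4\Lambda}$ on $[-1,1]$.

Apply Hadamard's three-circles theorem to $W((u+1/u)/2)$, with radii $1$, $5R$ and $25R^2$. The image of the middle circle is an ellipse that encloses the disc $|\eta|\le2R$. Therefore
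$$
|W(\eta)|\le2\sqrt\varepsilon\,e^{2\Lambda(1+25R^2)}\qquad\text{for }|\eta|\le2R. \tag{S.7}
$$

**Step 3: continuation around the circle.** Continue $\Phi=M_\lambda M_\nu^{-\lambda/\nu}$ once around $|\eta|=r$, starting at $\eta=r$. The initial value is positive and at least $e^{-2\lambda r}\ge e^{-8R\Lambda}$. The circuit multiplies it by $e^{-2\pi in\lambda/\nu}=e^{-2\pi i\lambda/\tau}$.

Along the circle, $\Phi'=\lambda WM_\nu^{-1-\lambda/\nu}$. By (S.6),
$$
4\operatorname{dist}(\lambda/\tau,\mathbb Z)\le|e^{-2\pi i\lambda/\tau}-1|\le e^{8R\Lambda}\cdot4\pi R\lambda\cdot e^{200R\Lambda}\max_{|\eta|=r}|W(\eta)| .
$$
Since $\tau,\lambda\le2\Lambda$, (S.7) proves the first assertion with $C$ depending only on $R$.

For the second assertion, take $\varepsilon=e^{-(2C+2)\Lambda}$. The part of the stated set in $[\Lambda,2\Lambda]$ lies within $e^{-\Lambda}$ of a lattice with spacing at least $1/C$. Its outer measure is therefore $O(\Lambda e^{-\Lambda})$, which is summable over $\Lambda=2^j\Lambda_0$. ∎

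### S.2.4 Proof of Theorem 5

**Part (a).** Suppose that uncountably many $\lambda$ have the stated property. Then uncountably many have it with a common $c>2$. Among these we can choose $\nu<\lambda<(c-1)\nu$ with $\lambda/\nu$ irrational.

By (S.3), $W(\eta)=O(e^{(\lambda+\nu-c\nu)|\eta|})$ on the real line, and the exponent is negative. Lemma S.2, applied in both directions, gives $W\equiv0$. Hence $m_\lambda=m_\nu$ as meromorphic functions.

By Lemma S.1, $M_\nu$ has a zero, of order $k\ge1$ say. Comparing residues there gives $k/\nu=k'/\lambda$ for an integer $k'$. This contradicts the irrationality of $\lambda/\nu$.

**Part (b).** The converse follows from (S.1), as in Theorem 1(a). For the direct statement, choose constants $K_\lambda$ such that $|m_\lambda(\eta)-m(\eta)|\le K_\lambda e^{-2\lambda\eta}$ for all $\eta\ge0$.

**Step 1: the endpoints carry atoms.** Put
$$
p_\lambda=H_\lambda(\{1\})=\lim_{\eta\to\infty}e^{-\lambda\eta}M_\lambda(\eta)=\exp\Big\{-\lambda\int_0^\infty(1-m_\lambda)\Big\}.
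$$
The differences $m_\lambda-m_\nu$ are integrable on $(0,\infty)$. So if one $p_\nu$ is positive, all of them are.

Let $\nu<\lambda$ and $h=\lambda-\nu$. The function $W$ is odd, and it is $O(e^{h|\eta|})$ on the real line. By Lemma S.2, its measure $w$ is supported in $[-h,h]$, and $W(\eta)=\int\sinh(\eta s)\,w(ds)$.

Write $v(\lambda)=m_\lambda'(0)$, so that $W'(0)=v(\lambda)-v(\nu)$. Since $w$ has total variation at most 2,
$$
|v(\lambda)-v(\nu)|\le2h,\qquad\Big|W(t/h)-t\,\frac{v(\lambda)-v(\nu)}h\Big|\le t^3\quad(0<t\le1). \tag{S.8}
$$

Thus $v$ is Lipschitz. It is not constant, because $0<v(\lambda)\le\lambda$. Hence $v'$ exists and is nonzero on a set of positive measure. For some $K$, uncountably many points of that set have $K_\lambda\le K$. One of these points, $\nu$, is a limit from the right of others.

Let $\lambda\downarrow\nu$ along such points, with $t$ fixed and $\eta=t/h$. Then
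$$
|W(\eta)|\le2Ke^{-2\nu\eta}e^{\lambda\eta}M_\nu(\eta)=2Ke^t\,e^{-\nu\eta}M_\nu(\eta)\longrightarrow2Ke^tp_\nu .
$$
By (S.8), $t|v'(\nu)|-t^3\le2Ke^tp_\nu$. Taking $t$ small shows that $p_\nu>0$.

**Step 2: a common convolution logarithm.** Let $G_\lambda$ be the image of $H_\lambda/p_\lambda$ under $z\mapsto\lambda(1-z)$. It is a positive measure on $[0,2\lambda]$, symmetric about $\lambda$, with unit atoms at both ends. Its Laplace transform is
$$
\widehat G_\lambda(\eta)=\int e^{-\eta x}G_\lambda(dx)=\exp\Big\{\lambda\int_\eta^\infty(1-m_\lambda)\Big\}.
$$

For signed measures on $[0,\infty)$, the norm $\|f\|_R=\int e^{-Rx}|f|(dx)$ is submultiplicative under convolution. If it is finite and $f$ has no atom at 0, it tends to zero as $R\to\infty$.

Fix $T>0$, and take $R$ with $\|G_T-\delta_0\|_R<1$. The logarithmic series defines a signed measure $f=T^{-1}\log_*G_T$ on $(0,\infty)$. For $\eta\ge R$ it has transform $\widehat f(\eta)=\int_\eta^\infty(1-m_T)$. For $\lambda<T$, it follows that
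$$
\widehat G_\lambda(\eta)-e^{\lambda\widehat f(\eta)}=O(e^{-2\lambda\eta}).
$$
The parts of the two measures on $[2\lambda,\infty)$ also contribute $O(e^{-2\lambda\eta})$. Applying Lemma S.2 to the reflection of what remains gives
$$
G_\lambda=\delta_0+\sum_{k\ge1}\frac{\lambda^k}{k!}f^{*k}\quad\text{on }[0,2\lambda),\qquad0<\lambda<T. \tag{S.9}
$$

**Step 3: symmetry gives a Volterra equation.** The locally finite measure $E=\sum_{k\ge0}T^k|f|^{*k}/k!$ dominates the right side of (S.9). By Lebesgue's differentiation theorem, some $\lambda_1<T$ satisfies $E([2\lambda_1-x,2\lambda_1))=O(x)$ as $x\downarrow0$. By symmetry, $G_{\lambda_1}((0,x])=O(x)$.

On $[0,2\lambda_1)$ we have $\lambda_1f=\log_*G_{\lambda_1}$. The $k$th convolution power of the positive measure $G_{\lambda_1}-\delta_0$ gives $(0,x]$ mass at most $G_{\lambda_1}((0,x])^k$. Therefore $|f|((0,x])=O(x)$.

Now use (S.9) and symmetry once more. Uniformly for $x/2<\lambda<T$,
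$$
\sum_{k\ge1}\frac{\lambda^{k-1}}{k!}f^{*k}\big([2\lambda-x,2\lambda)\big)=\frac{G_\lambda((0,x])}{\lambda}=f((0,x])+O(x^2). \tag{S.10}
$$
Put $y=2\lambda$, and let $\phi$ be continuous with compact support in $(0,2T)$. Multiply (S.10) by $\phi(y)/x$ and integrate in $y$. By Fubini's theorem, the left side becomes
$$
\sum_{k\ge1}\frac1{k!}\int\Big\{\frac1x\int_s^{s+x}\phi(y)\,(y/2)^{k-1}dy\Big\}f^{*k}(ds).
$$
This converges as $x\downarrow0$, by dominated convergence. Consequently $f((0,x])/x$ has a limit $f_0$, and
$$
f(dy)+\sum_{k\ge2}\frac{(y/2)^{k-1}}{k!}f^{*k}(dy)=f_0\,dy\qquad\text{on }(0,2T). \tag{S.11}
$$
By (S.10), $f_0=\lim_{x\downarrow0}G_\lambda((0,x])/(\lambda x)\ge0$.

**Step 4: uniqueness.** Let $f$ and $\tilde f$ be finite signed measures on $(0,2T)$ that solve (S.11) with the same $f_0$. Choose $R$ so large that both norms are at most $\delta$, where $e^{T\delta}<2$. Then
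$$
\|f-\tilde f\|_R\le\sum_{k\ge2}\frac{T^{k-1}\,k\,\delta^{k-1}}{k!}\,\|f-\tilde f\|_R=(e^{T\delta}-1)\|f-\tilde f\|_R,
$$
so $f=\tilde f$. By (S.9) and the unit atom at $2\lambda$, the number $f_0$ determines $G_\lambda$. After normalization, it determines $H_\lambda$ for every $\lambda<T$.

The family $D_{a\lambda}$ satisfies (4), so Steps 2 and 3 apply to it as well. Its measure $G_\lambda$ has density $2h_{a\lambda}(1-x/\lambda)/\lambda$ on $(0,2\lambda)$, which tends to $a^2\lambda/2$ as $x\downarrow0$. Its value of $f_0$ is therefore $a^2/2$.

Taking $a=\sqrt{2f_0}$ gives $H_\lambda=D_{a\lambda}$ for all $\lambda<T$. The laws $D_A$ are distinct, so $a$ does not depend on $T$. Since $T$ was arbitrary, the proof is complete. ∎
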